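# Prioritized Magnetic Mirror Descent: Linear Convergence from Action Values and Equilibria in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper analyzes behavioral-form magnetic mirror descent with one change. Information states are updated one at a time, in a random order that favors states the opponent often permits and the learner has seldom updated. The update rule, its constant stepsize and its feedback (MiniMaxEnt action values) are those of Sokota et al. (2023a). For every two-player zero-sum game with perfect recall, $N$ nodes and horizon $H$, we prove that this algorithm:

1. Converges linearly, in the last iterate, to the MiniMaxEnt equilibrium at temperature $\alpha$, with a stepsize and per-sweep rate that depend on neither the number of states nor their reach probabilities;
2. Reaches MiniMaxEnt exploitability $\epsilon$ in $N\cdot\mathrm{poly}(H,1/\alpha,\log N)\cdot\log(1/\epsilon)$ expected operations;
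3. Finds approximate sequential equilibria in time nearly linear in $N$ and polynomial in $H$.

The main tool is the cut-and-paste identity from communication complexity.

## 1 Introduction

Sokota et al. (2023a) introduced magnetic mirror descent (MMD) for two-player zero-sum (2p0s) games in two forms. The sequence form comes with a linear convergence theorem. The behavioral form is a reinforcement learning rule that replaces the policy at an information state $h$ by

$$\pi'(h)\propto\big[\pi(h)\,e^{\eta q_\pi(h)}\big]^{1/(1+\eta\alpha)},\tag{1}$$

where $q_\pi(h)$ is the vector of action values. This is the form that has been scaled with neural networks (Rudolph et al., 2025), and it came without a guarantee. Its authors observed roughly linear convergence on benchmarks. They identified a discrete-time theorem for extensive-form games with action values as the missing result.

The sequence-form theorem does not fill this gap. Its target is the normal-form quantal response equilibrium, whose bias is bounded by $\alpha$ times the logarithm of the number of pure strategies. That logarithm can be proportional to the number of information states, so the temperature and the rate must shrink as the game grows. The MiniMaxEnt equilibrium has bias only $O(\alpha H\log A)$ when there are $A$ actions per state. However, it regularizes each state in proportion to its reach probability, so its modulus of strong convexity can be exponentially small in $H/\alpha$.

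We show that this small modulus need not affect the rate. We apply (1) to one state at a time, drawn with probability proportional to its counterfactual reach divided by $(1+\eta\alpha)^k$, where $k$ counts its earlier updates. With $\eta\le\alpha/L^2$, the squared error then decays by a factor $1+\eta\alpha$ per sweep, as it does in matrix games. The constant $L$ is $O(\sqrt H)$ times a bound on the regularized return.

To our knowledge, this gives the first size-independent global linear rate for self-play with action values, and the first high-accuracy MiniMaxEnt solver that runs in nearly linear time. Accuracy is cheap enough to control even exponentially rare states, which yields approximate sequential equilibria.

Our results assume exact feedback. They do not cover action values without entropy terms, or simultaneous updates with equal stepsizes.

## 2 Background

### 2.1 Problem Settings and Solution Concepts

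A game is a finite tree with $N$ nodes, chance moves of positive probability, and two players with perfect recall. At leaf $z$, player 1 receives $u(z)\in[-1,1]$ and player 2 receives $-u(z)$. Player $i$ has information states $\mathbb H_i$, and there are $n$ in total. Each has at most $A\ge2$ actions. No path contains more than $H$ player decisions.

We identify $h$ and $(h,a)$ with the sets of leaves below them. Thus a leaf lies in at most $H$ sets of each kind. Put $s_1=1$, $s_2=-1$, and $s_h=s_i$ for $h\in\mathbb H_i$.

A joint policy $\pi$ induces the distribution

$$P_\pi(z)=c(z)\,x_{\pi_1}(z)\,x_{\pi_2}(z),\tag{2}$$

whose factors are the products of chance's and each player's move probabilities. By perfect recall, $P_\pi(h)=x_\pi(h)\,w_\pi(h)$. Here $x_\pi(h)$ is the contribution of the acting player, and the *counterfactual reach* $w_\pi(h)\le1$ is the probability of $h$ when that player plays toward it.

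Fix $\alpha\in(0,1]$ and let $\mathcal H$ be Shannon entropy. The regularized return, objective and action values are

$$G_\pi(z)=u(z)+\alpha\sum_{h\ni z}s_h\mathcal H(\pi(h)),\qquad J(\pi)=\mathbb E_\pi G_\pi,\qquad q_\pi(h,a)=s_h\,\mathbb E_\pi[G_\pi\mid h,a].$$

The last is defined for full-support $\pi$. It differs from the MiniMaxEnt action value of Sokota et al. (2023a) by a term independent of $a$, which does not affect (1).

A *MiniMaxEnt equilibrium* satisfies $\pi(h)\propto e^{q_\pi(h)/\alpha}$ at every $h$. The *MiniMaxEnt exploitability* of $\pi$ is $\max_{\pi_1'}J(\pi_1',\pi_2)-\min_{\pi_2'}J(\pi_1,\pi_2')$.

A full-support $\pi$ is an *$\epsilon$-sequential equilibrium* if, conditional on any information state, the acting player gains at most $\epsilon$ in unregularized return by changing its whole continuation policy. Beliefs come from Bayes' rule (see Kreps & Wilson, 1982; Myerson & Reny, 2020).

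### 2.2 Notation

Let $c_{\min}=\min_z c(z)$, and set

$$R=1+\alpha H(2+\log A),\qquad L=22\sqrt H\,R,\qquad \mu=c_{\min}\,e^{-3HR/\alpha}.$$

Both $|G_\pi|$ and $|q_\pi|$ are at most $R$. Let $\Pi$ be the set of policies of the form $\pi(h)\propto e^{\theta(h)/\alpha}$ with all entries of $\theta$ in $[-R,R]$. Under such a policy, every action has probability at least $e^{-2R/\alpha}/A\ge e^{-3R/\alpha}$, and every leaf has probability at least $\mu$. Update (1) replaces $\theta(h)$ by $(\theta(h)+\eta\alpha\,q_\pi(h))/(1+\eta\alpha)$, so it preserves $\Pi$.

The Hellinger distance is $d(P,Q)=\|\sqrt P-\sqrt Q\|_2$. It satisfies $d^2=2-2\sum\sqrt{PQ}$, $d^2\le\mathrm{KL}(P\|Q)$ and $\|P-Q\|_1\le2d$. It does not increase when a function is applied to the outcome.

Finally, define the gain from playing the distribution $p$ at $h$, and the variance of the regularized action values:

$$\Delta_\pi(h,p)=\langle p-\pi(h),q_\pi(h)\rangle+\alpha\mathcal H(p)-\alpha\mathcal H(\pi(h)),$$

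$$\sigma_\pi^2(h)=\operatorname{Var}_{a\sim\pi(h)}\big[q_\pi(h,a)-\alpha\log\pi(a\mid h)\big].$$

### 2.3 Connection between Zero-Sum Games and Communication Protocols

The analysis of MMD in matrix games rests on strong monotonicity and smoothness. We give behavioral counterparts of both, with proofs in Appendix A.

A star marks quantities belonging to the equilibrium $\pi_*$. Given $\pi$, let $P^{(i)}$ be the leaf distribution when player $i$ follows $\pi$ and the other player follows $\pi_*$. Define

$$K(\pi)=\mathrm{KL}(P^{(1)}\|P_*)+\mathrm{KL}(P^{(2)}\|P_*).$$

The first proposition is essentially known (Pérolat et al., 2021; Sokota et al., 2023b).

**Proposition 2.1.** *There is a unique MiniMaxEnt equilibrium $\pi_*$. It lies in $\Pi$ and is a saddle point of $J$. Every $\pi\in\Pi$ satisfies*

$$\sum_h x_*(h)\,w_\pi(h)\,\Delta_\pi(h,\pi_*(h))=\alpha K(\pi).$$

The second is the main new estimate.

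**Proposition 2.2.** *Every $\pi\in\Pi$ satisfies*

$$\sum_h x_*(h)\,w_\pi(h)\,\sigma_\pi^2(h)\le L^2K(\pi).$$

The difficulty is that $K$ sees only unilateral departures from equilibrium, whereas $q_\pi$ is computed with both players departing. Comparing these distributions through likelihood ratios would cost a power of $1/\mu$. But (2) says that a play of the game factors like the transcript of a communication protocol. Hence $P_\pi P_*=P^{(1)}P^{(2)}$ pointwise, and

$$d(P_\pi,P_*)=d(P^{(1)},P^{(2)}).\tag{3}$$

This is the cut-and-paste identity of Bar-Yossef et al. (2004). With the triangle inequality, it bounds the joint departure by the two unilateral ones.

## 3 Algorithms and Theory

Section 3.1 states the algorithm and its convergence theorem. Section 3.2 derives running times, and Section 3.3 interprets the schedule.

### 3.1 Convergence Analysis

**Algorithm 3.1 (Prioritized MMD).** Let $\pi_0$ be uniform and let $\lambda_0(h)=1$ for all $h$. For $t=0,1,\dots$:

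1. Draw one information state $h$, of either player, with probability
$$\frac{w_{\pi_t}(h)}{\lambda_t(h)\,Z_t},\qquad\text{where } Z_t=\sum_g\frac{w_{\pi_t}(g)}{\lambda_t(g)}.$$
2. Apply (1) at $h$ and multiply $\lambda(h)$ by $1+\eta\alpha$. Leave all other states unchanged.

We call $n$ steps a *sweep*. Besides the error at individual states, we use the aggregate error

$$\mathcal E(\pi)=\sum_h x_*(h)\,w_\pi(h)\,\mathrm{KL}(\pi_*(h)\|\pi(h))=\mathrm{KL}(P^{(1)}\|P_\pi)+\mathrm{KL}(P^{(2)}\|P_\pi).$$

The second equality is the chain rule for KL divergence.

**Theorem 3.2.** *Run Algorithm 3.1 with $0<\eta\le\alpha/L^2$.*

*(i) For every information state $h$ and every $t$,*

$$\big(\mathbb E\|\pi_t(h)-\pi_*(h)\|_1\big)^2\le\frac{2n(t+1)\log A}{\mu^2}\left(\frac1{1+\eta\alpha}\right)^{t/n}.$$

*In particular, $\pi_t\to\pi_*$ almost surely.*

*(ii) For $\delta\in(0,1]$, let $\tau$ be the first time at which $Z_t\le\delta$. Then $\mathbb E\,\mathcal E(\pi_\tau)\le\delta\,n\log A$. The expected number of updates at each information state before $\tau$ is at most*

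$$\frac4{\eta\alpha}\log\frac{3n}\delta.$$

The small quantity $\mu$ appears only in the prefactor of (i), so it enters the number of sweeps logarithmically. It does not appear in (ii).

**Remark 3.3.** A full-support magnet $\rho$ can be absorbed into the payoffs by adding $\alpha s_h\log\rho(a\mid h)$ for each decision on the path. Then (1) becomes MMD with magnet $\rho$ and KL-regularized action values. Theorem 3.2 holds with $R$ increased by $\alpha H\log(1/\min\rho)$, since its proof uses the bound on $u$ only through $|G_\pi|\le R$.

### 3.2 Application to Equilibrium Computation

We count arithmetic operations, comparisons, exponentials, logarithms and uniform random draws at unit cost.

**Theorem 3.4.** *Let $\epsilon,\beta\in(0,1)$ and $\eta=\alpha/L^2$. For each row of the table there is an explicit $\delta$ such that $\pi=\pi_\tau$ meets the stated guarantee with probability at least $1-\beta$. The expected number of operations is*

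$$O\!\left(N\log N\cdot\frac{H^2R^2}{\alpha^2}\Big(\Gamma+\log\frac N{\beta\epsilon}\Big)\right).$$

| | Guarantee | $\Gamma$ |
|---|---|---|
| (a) | $\lVert P_\pi-P_*\rVert_1\le\epsilon$ | $0$ |
| (b) | MiniMaxEnt exploitability at most $\epsilon$ | $HR/\alpha$ |
| (c) | Every action's log-probability is within $\epsilon$ of its equilibrium value | $HR/\alpha+\log(1/c_{\min})$ |

Guarantee (c) applies to every information state, however rarely it is reached. This gives a refinement of Nash equilibrium in the unregularized game.

**Corollary 3.5.** *With probability at least $1-\beta$, Algorithm 3.1 finds an $\epsilon$-sequential equilibrium in*

$$\tilde O\!\left(\frac{NH^4}{\epsilon^2}\Big(\frac{H^2}\epsilon+\log\frac1{c_{\min}}\Big)\right)$$

*expected operations, where $\tilde O$ hides powers of $\log(N/\beta\epsilon)$.*

### 3.3 Prioritized MMD Summary

The number $\lambda(h)$ is an approximate visit counter, because its expected increment is proportional to $w_\pi(h)$. The vector $\theta(h)$ is a weighted average of its initial value and the action values seen at $h$, with the increments of $\lambda(h)$ as their weights. The schedule therefore supplies, in expectation, the counterfactual weighting that regret decompositions require. The values passed to (1) are never rescaled and stay in $[-R,R]$.

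Each update increases the counter by a fixed factor. A state whose reach suddenly grows a millionfold catches up within about $\log(10^6)/(\eta\alpha)$ updates, and these updates touch only its own subtrees. This is why the total work stays nearly linear.

## 4 Related Work

**Regularized Solvers with Counterfactual Feedback** Linear rates are known for quantal response equilibria of matrix games (Cen et al., 2021) and for dilated regularizers over the sequence form (Sokota et al., 2023a; Liu et al., 2023). These regularizers have fixed weights. Fan et al. (2024) show that dilated entropy is nearly optimal among regularizers in its diameter-to-strong-convexity ratio, which is the logarithm of the number of pure strategies. For the MiniMaxEnt objective, Pérolat et al. (2021) prove linear convergence in continuous time with counterfactual values.

**Policy Gradient Methods** The closest earlier work is Liu et al. (2025), who use the same kind of reach-weighted regularizer with action values. They prove best-iterate convergence using forced exploration and stepsizes that increase with depth under game-dependent conditions. Unlike ours, their result allows sampled trajectories. Kalogiannis & Farina (2025) use gradient dominance to show that regularized alternating policy gradient reaches approximate Nash equilibria in the last iterate. Theorem 3.2 differs in giving a size-independent linear rate with a single stepsize and no forced exploration.

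**Equilibrium Refinements** Exact refinements of 2p0s games can be computed by linear programming (Miltersen & Sørensen, 2010; Farina & Gatti, 2017). Iterative methods for perturbed games (Farina et al., 2017) bound an ex ante gap. Converting that gap into a conditional guarantee divides it by a reach probability, a loss that Corollary 3.5 pays only logarithmically. If only an ex ante $\epsilon$-Nash equilibrium is wanted, sampling methods (Bai et al., 2022) have a better dependence on $\epsilon$ than the corollary.

**Techniques** Lemma A.1 is the performance difference lemma (Kakade & Langford, 2002), or equivalently the counterfactual regret decomposition (Zinkevich et al., 2007; Farina et al., 2019). Conditioning and changing measure in Hellinger distance are standard tools (see Foster et al., 2021). The schedule draws on stepsizes set by accumulated curvature (Bartlett et al., 2007), updates triggered by geometric growth of counts (Jaksch et al., 2010), and prioritized sweeping (Moore & Atkeson, 1993).

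## 5 Conclusion

With a prioritized update order, behavioral-form MMD has a linear convergence theorem in every perfect-recall 2p0s game, of the same form as its theorem for matrix games. It computes MiniMaxEnt equilibria to high accuracy, and approximate sequential equilibria, in time nearly linear in the tree and polynomial in the horizon.

We have not optimized constants, analyzed finite precision or run experiments. We leave open whether $\alpha^{-2}$ can be improved to the $\alpha^{-1}$ known for matrix games, and whether the priorities can be learned from samples.

## A Proofs

### A.1 Supporting Lemmas

**Lemma A.1.** *For full-support $\pi$ and any policy $\pi_i'$,*

$$s_i\big[J(\pi_i',\pi_{-i})-J(\pi)\big]=\sum_{h\in\mathbb H_i}x_{\pi'}(h)\,w_\pi(h)\,\Delta_\pi(h,\pi'(h)).$$

*Proof.* For a node $v$, let $V(v)$ be the expectation under $\pi$, starting from $v$, of $u$ plus the signed entropy rewards collected from $v$ onward. Then $V(\text{root})=J(\pi)$.

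Play $(\pi_i',\pi_{-i})$. At each non-terminal node $v$ on the path, record the entropy reward there plus $V(\text{next node})-V(v)$. The sum telescopes and has expectation $J(\pi_i',\pi_{-i})-J(\pi)$.

At chance and opponent nodes, the recorded term has conditional mean zero. At $v\in h\in\mathbb H_i$, its conditional mean is

$$s_i\alpha\big[\mathcal H(\pi'(h))-\mathcal H(\pi(h))\big]+\sum_a\big(\pi'(a\mid h)-\pi(a\mid h)\big)V(va).$$

By perfect recall, $v$ is reached with probability $x_{\pi'}(h)\,w_\pi(h)\,P_\pi(v\mid h)$. The quantity $s_i\sum_{v\in h}P_\pi(v\mid h)V(va)$ equals $q_\pi(h,a)$ up to a term independent of $a$. Summing over $v$ and $h$ gives the claim. ∎

**Lemma A.2.** *Let $P,Q$ be positive distributions, and let $\mathcal F$ be an indexed family of nonempty events that covers each outcome at most $H$ times. Then*

$$\sum_{E\in\mathcal F}P(E)\,d^2\big(P(\cdot\mid E),Q(\cdot\mid E)\big)\le2H\,d^2(P,Q).$$

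*Proof.* Let $\varphi\in[0,\pi/2]$ be the angle between the restrictions of $\sqrt P$ and $\sqrt Q$ to $E$. The squared distance between the conditional distributions is $2-2\cos\varphi$. Projecting the first vector onto the line through the second gives

$$\sum_{z\in E}\big(\sqrt{P(z)}-\sqrt{Q(z)}\big)^2\ge P(E)\sin^2\varphi\ge P(E)(1-\cos\varphi).$$

Sum over $E$. ∎

**Lemma A.3.** *Positive distributions $p,p'$ on at most $A$ actions satisfy*

$$|\mathcal H(p)-\mathcal H(p')|\le2(2+\log A)\,d(p,p'),$$

$$\sum_ap_a\log^2\frac{p_a}{p'_a}\le\Big(2+\log\frac1{\min_a p'_a}\Big)^2d^2(p,p').$$

*Proof.* Consider $F(y)=-\sum_a y_a^2\log y_a^2$ on the segment from $\sqrt p$ to $\sqrt{p'}$. There the numbers $m_a=y_a^2$ sum to at most 1, and

$$\|\nabla F\|_2^2=4\sum_a m_a(1+\log m_a)^2\le4\sum_a m_a(2-\log m_a)^2\le4(2+\log A)^2.$$

The last step holds because $m(2-\log m)^2$ is increasing and concave on $(0,1]$. This proves the first bound.

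For the second, put $b=\frac12\log(p_a/p'_a)$ and $b_+=\max(b,0)$. Then $(\sqrt{p_a}-\sqrt{p'_a})^2=p_a(1-e^{-b})^2$, and $|1-e^{-b}|\ge|b|/(1+b_+)$. Hence

$$p_a(2b)^2\le(2+2b_+)^2\big(\sqrt{p_a}-\sqrt{p'_a}\big)^2.$$

Use $2b_+\le\log(1/p'_a)$ and sum over $a$. ∎

**Lemma A.4.** *Let $\pi\in\Pi$ and $\eta\le\alpha/L^2$, and let $\pi'(h)$ be given by (1). Every distribution $p$ on the actions at $h$ satisfies*

$$(1+\eta\alpha)\,\mathrm{KL}(p\|\pi'(h))\le\mathrm{KL}(p\|\pi(h))-\eta\,\Delta_\pi(h,p)+\eta^2\sigma_\pi^2(h).$$

*Proof.* Let $\xi$ be $q_\pi(h)-\alpha\log\pi(h)$, centered to have mean zero under $\pi(h)$, and let $\bar\eta=\eta/(1+\eta\alpha)$. Then $\pi'(h)\propto\pi(h)e^{\bar\eta\xi}$, so

$$\mathrm{KL}(p\|\pi'(h))=\mathrm{KL}(p\|\pi(h))-\bar\eta\langle p,\xi\rangle+\log\mathbb E_{\pi(h)}e^{\bar\eta\xi}.$$

Up to a constant, $\xi$ equals $q_\pi(h)-\theta(h)$, whose entries lie in $[-2R,2R]$. Thus $|\bar\eta\xi|\le4R\eta\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the last term is at most $\bar\eta^2\sigma_\pi^2(h)$.

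Expanding the definitions gives $\langle p,\xi\rangle=\Delta_\pi(h,p)+\alpha\,\mathrm{KL}(p\|\pi(h))$. Substitute this and multiply by $1+\eta\alpha$. ∎

### A.2 Proof of Proposition 2.1

Map $\theta$ to the action values of the policy $\pi(h)\propto e^{\theta(h)/\alpha}$. This is a continuous self-map of the cube with entries in $[-R,R]$. Brouwer's theorem gives a fixed point, and hence an equilibrium $\pi_*\in\Pi$.

At an equilibrium, $\Delta_{\pi_*}(h,p)=-\alpha\,\mathrm{KL}(p\|\pi_*(h))$. Lemma A.1 at $\pi_*$ and the chain rule give, for any $\pi$,

$$J(\pi_1,\pi_{*,2})=J(\pi_*)-\alpha\,\mathrm{KL}(P^{(1)}\|P_*),\qquad J(\pi_{*,1},\pi_2)=J(\pi_*)+\alpha\,\mathrm{KL}(P^{(2)}\|P_*).$$

So $\pi_*$ is a saddle point. Applying Lemma A.1 at $\pi\in\Pi$, once for each player, gives

$$\sum_hx_*(h)\,w_\pi(h)\,\Delta_\pi(h,\pi_*(h))=J(\pi_{*,1},\pi_2)-J(\pi_1,\pi_{*,2})=\alpha K(\pi).$$

If $\pi$ is also an equilibrium, it lies in $\Pi$ and every term on the left is nonpositive. Then $K(\pi)=0$, and full support forces $\pi=\pi_*$. ∎

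### A.3 Proof of Proposition 2.2

Write $P=P_\pi$, $D=d(P,P_*)$ and $d_i=d(P^{(i)},P_*)$. Then $d_1^2+d_2^2\le K(\pi)$.

**Step 1: Distances.** By (3), $D\le d_1+d_2$. It follows that $d(P,P^{(1)})\le2d_1+d_2$ and $d(P,P^{(2)})\le d_1+2d_2$. Therefore

$$D^2\le2K(\pi),\qquad d^2(P,P^{(1)})+d^2(P,P^{(2)})\le9K(\pi).\tag{4}$$

Conditional on $h$, the action taken there is a function of the leaf. Its law is $\pi(h)$ under $P$ and $\pi_*(h)$ under $P_*$. Lemma A.2 for the events $h$ thus gives

$$\sum_hP(h)\,d^2(\pi(h),\pi_*(h))\le2HD^2.\tag{5}$$

**Step 2: On-policy variance.** The quantity $q_*(h,a)-\alpha\log\pi_*(a\mid h)$ does not depend on $a$. Subtracting it from $q_\pi(h,a)-\alpha\log\pi(a\mid h)$ leaves $T_1+T_2+T_3$, where

$$\begin{aligned}
T_1(h,a)&=s_h\big(\mathbb E_P[G_*\mid h,a]-\mathbb E_{P_*}[G_*\mid h,a]\big),\\
T_2(h,a)&=s_h\,\mathbb E_P[G_\pi-G_*\mid h,a],\\
T_3(h,a)&=-\alpha\log\frac{\pi(a\mid h)}{\pi_*(a\mid h)}.
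\end{aligned}$$

We bound each in the norm $\|T\|^2=\sum_{h,a}P(h,a)\,T(h,a)^2$.

Since $|G_*|\le R$, we have $|T_1(h,a)|\le2R\,d\big(P(\cdot\mid h,a),P_*(\cdot\mid h,a)\big)$. Lemma A.2 for the events $(h,a)$ gives $\|T_1\|^2\le8HR^2D^2$.

For $T_2$, apply Jensen's inequality, then Cauchy–Schwarz along each path, then Lemma A.3 and (5):

$$\begin{aligned}
\|T_2\|^2&\le H\,\mathbb E_P(G_\pi-G_*)^2\\
&\le\alpha^2H^2\sum_hP(h)\big(\mathcal H(\pi(h))-\mathcal H(\pi_*(h))\big)^2\\
&\le4\alpha^2H^2(2+\log A)^2\cdot2HD^2\le8HR^2D^2.
\end{aligned}$$

For $T_3$, note that $\alpha\big(2+\log(1/\pi_*(a\mid h))\big)\le\alpha(2+\log A)+2R\le3R$. Lemma A.3 and (5) give $\|T_3\|^2\le18HR^2D^2$.

A variance is at most the second moment about any constant. By the triangle inequality,

$$\sum_hP(h)\,\sigma_\pi^2(h)\le(\sqrt8+\sqrt8+\sqrt{18})^2HR^2D^2=98HR^2D^2.\tag{6}$$

**Step 3: Change of measure.** Let $f_i(z)=\sum_{h\in\mathbb H_i,\,h\ni z}\sigma_\pi^2(h)$. The entries of $q_\pi(h)-\theta(h)$ lie in $[-2R,2R]$, so $\sigma_\pi^2(h)\le4R^2$ and $0\le f_i\le4HR^2$.

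For $h\in\mathbb H_1$ we have $x_*(h)w_\pi(h)=P^{(2)}(h)$, and symmetrically for $\mathbb H_2$. The sum to be bounded is therefore $\mathbb E_{P^{(2)}}f_1+\mathbb E_{P^{(1)}}f_2$.

Any distribution $Q$ satisfies $Q\le2P+2(\sqrt Q-\sqrt P)^2$ pointwise. Hence the sum is at most

$$2\sum_hP(h)\,\sigma_\pi^2(h)+8HR^2\big[d^2(P,P^{(1)})+d^2(P,P^{(2)})\big].$$

By (4) and (6), this is at most $(392+72)HR^2K(\pi)\le L^2K(\pi)$. ∎

### A.4 Proof of Theorem 3.2

Put $\gamma=\eta\alpha\le1/2$. Let $k_t(h)$ count the updates at $h$ before time $t$. Then $\lambda_t(h)=(1+\gamma)^{k_t(h)}$ and $\sum_hk_t(h)=t$. Define

$$\Phi_t=\sum_h\lambda_t(h)\,x_*(h)\,\mathrm{KL}(\pi_*(h)\|\pi_t(h)),$$

so that $\Phi_0\le n\log A$.

If $h$ is drawn, Lemma A.4 bounds the change in $\Phi$ by

$$\eta\,\lambda_t(h)\,x_*(h)\big[-\Delta_{\pi_t}(h,\pi_*(h))+\eta\,\sigma^2_{\pi_t}(h)\big].$$

The factor $\lambda_t(h)$ cancels against the sampling probability. Propositions 2.1 and 2.2 then give

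$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\text{past}]\le\frac\eta{Z_t}\,(-\alpha+\eta L^2)\,K(\pi_t)\le0.$$

Thus $\Phi_t$ is a nonnegative supermartingale.

**Part (i).** We first show that no counter falls far behind. Fix $g\ne h$, let $r_t=\lambda_t(g)/\lambda_t(h)$, and let $p_g,p_h$ be the current sampling probabilities. The conditional expected increment of $r_t$ is

$$\gamma r_t\Big(p_g-\frac{p_h}{1+\gamma}\Big).$$

Counterfactual reaches lie in $[\mu,1]$, so $p_g/p_h\le1/(\mu r_t)$. The expected increment is therefore nonpositive when $r_t\ge2/\mu$. Otherwise it is at most $2\gamma/\mu\le1/\mu$. Hence $\mathbb Er_t\le(t+1)/\mu$, and this also holds when $g=h$.

The inequality of arithmetic and geometric means gives $\frac1n\sum_g\lambda_t(g)\ge(1+\gamma)^{t/n}$. Dividing by $\lambda_t(h)$ and taking expectations,

$$\mathbb E\frac1{\lambda_t(h)}\le\frac{t+1}\mu\,(1+\gamma)^{-t/n}.$$

By Pinsker's inequality and $x_*(h)\ge\mu$,

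$$\mathbb E\big[\lambda_t(h)\,\|\pi_t(h)-\pi_*(h)\|_1^2\big]\le\frac{2\,\mathbb E\Phi_t}\mu\le\frac{2n\log A}\mu.$$

Cauchy–Schwarz combines these two displays into the stated bound. The expected errors are summable in $t$, which gives almost sure convergence.

**Part (ii).** Before $\tau$, the expected increment of $\lambda_t(h)$ is $\gamma\,w_{\pi_t}(h)/Z_t\le\gamma/\delta$. Fix $T$ and put $S=\gamma\,\mathbb E[\tau\wedge T]/\delta$. Then $\mathbb E\lambda_{\tau\wedge T}(h)\le1+S$. Jensen's inequality and $\log(1+\gamma)\ge\gamma/2$ give

$$\mathbb E\,k_{\tau\wedge T}(h)\le\frac2\gamma\log(1+S).\tag{7}$$

Summing over $h$ yields $S\le(2n/\delta)\log(1+S)\le(2n/\delta)\sqrt S$. Hence $1+S\le9n^2/\delta^2$. Substitute this into (7) and let $T\to\infty$. This proves the bound on updates and shows that $\tau$ is finite almost surely.

At time $\tau$, every $h$ satisfies $w_{\pi_\tau}(h)\le\delta\lambda_\tau(h)$. Therefore $\mathcal E(\pi_\tau)\le\delta\Phi_\tau$. Optional stopping for nonnegative supermartingales gives $\mathbb E\Phi_\tau\le n\log A$. ∎

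### A.5 Proof of Theorem 3.4

**Cost.** At each node, store the reach contributions of chance and of each player. At each information state, store its policy, entropy, $w$ and $\lambda$. Keep the priorities $w/\lambda$ in a binary tree of partial sums. This provides $Z_t$ and supports sampling or changing a priority in $O(\log N)$ operations. Initialization costs $O(N)$.

Let $N_h$ be the total size of the subtrees rooted at the nodes of $h$. A backward pass over these subtrees computes $q_\pi(h)$ up to an additive constant. After the update, a forward pass corrects the stored reaches and the affected priorities. No node outside these subtrees changes its reach. An update at $h$ thus costs $O(N_h\log N)$.

Each node lies in the subtrees of at most $H$ information states, so $\sum_hN_h\le NH$. By Theorem 3.2(ii), the expected total cost is

$$O\!\left(NH\log N\cdot\frac{L^2}{\alpha^2}\log\frac{3n}\delta\right).$$

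Given a target $\mathcal E_0\le1$, choose $\delta=\beta\mathcal E_0/(n(1+\log A))$. Markov's inequality gives $\mathcal E(\pi_\tau)\le\mathcal E_0$ with probability at least $1-\beta$. It remains to find a sufficient $\mathcal E_0$ for each row.

**Row (a).** By (3) and the triangle inequality,

$$d(P_\pi,P_*)\le d(P^{(1)},P_\pi)+d(P^{(2)},P_\pi)\le\sqrt{2\mathcal E(\pi)}.$$

So $\mathcal E_0=\epsilon^2/8$ suffices.

**Row (b).** Split $\mathcal E(\pi)=\mathcal E_1+\mathcal E_2$ according to who acts at $h$. Fix any $\pi_2'$. Let $Q$ and $Q'$ be the leaf distributions of $(\pi_{*,1},\pi_2')$ and $(\pi_1,\pi_2')$. Every action probability of $\pi_2$ is at least $e^{-3R/\alpha}$, so

$$B:=\mathrm{KL}(Q\|Q')=\sum_{h\in\mathbb H_1}Q(h)\,\mathrm{KL}(\pi_*(h)\|\pi(h))\le e^{3HR/\alpha}\mathcal E_1.$$

Replacing $\pi_1$ by $\pi_{*,1}$ changes $J$ through the distribution and through the entropy rewards. The first change is at most $R\|Q-Q'\|_1\le2R\sqrt B$. By Lemma A.3 and Cauchy–Schwarz, the second, evaluated under $Q$, is at most $2\alpha(2+\log A)\sqrt{HB}\le2R\sqrt B$.

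Since $\pi_*$ is a saddle point, $J(\pi_1,\pi_2')\ge J(\pi_*)-4R\sqrt B$. Adding the symmetric bound for player 2 shows that the exploitability is at most $4R\sqrt{2e^{3HR/\alpha}\mathcal E(\pi)}$. So $\mathcal E_0=\epsilon^2e^{-3HR/\alpha}/(32R^2)$ suffices.

**Row (c).** Each weight $x_*(h)w_\pi(h)$ is the probability of $h$ under a policy in $\Pi$, so it is at least $\mu$. Pinsker's inequality gives $|\pi(a\mid h)-\pi_*(a\mid h)|\le\sqrt{\mathcal E(\pi)/\mu}$. Both probabilities are at least $\mu$, so their logarithms differ by at most $\sqrt{\mathcal E(\pi)/\mu^3}$. So $\mathcal E_0=\epsilon^2\mu^3$ suffices.

In each row, $\log(3n/\delta)=O\big(\Gamma+\log(N/\beta\epsilon)\big)$. ∎

### A.6 Proof of Corollary 3.5

Set $\alpha=\epsilon/(4H(2+\log A))$, so that $R\le2$. Apply Theorem 3.4(c) with accuracy $\epsilon/(16H)$. This has the stated cost.

Fix $h\in\mathbb H_i$ and a continuation policy for player $i$ from $h$. First consider this deviation from $\pi_*$. By perfect recall, it changes neither the probability of $h$ nor any trajectory that avoids $h$. Since $\pi_*$ is a saddle point and $P_*(h)>0$, the deviation cannot increase player $i$'s regularized return conditional on $h$. Entropy rewards total at most $\alpha H\log A$ in absolute value. The conditional unregularized gain is therefore at most $2\alpha H\log A\le\epsilon/2$.

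Now replace $\pi_*$ by the computed policy, keeping the deviating continuation fixed. With or without the deviation, each leaf probability changes by a factor within $e^{\pm\epsilon/16}$. Each probability conditional on $h$ thus changes by a factor within $e^{\pm\epsilon/8}$. Each of the two conditional returns changes by at most $e^{\epsilon/8}-1\le\epsilon/4$, so the gain from deviating is at most $\epsilon$. ∎
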